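# Measuring Sample Quality to Vanishing Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Stein discrepancies (KSDs) are used to rank samples from an unnormalized target, but determining convergence does not guarantee a correct ranking. We show that, for a fixed Gaussian mixture, the inverse multiquadric KSD can prefer a sample whose error is larger by an unbounded factor. For Matérn and related kernels on $\mathbb R^d$ and a large class of smooth targets, we then construct an explicit KSD that stays within constant factors of the ordinary maximum mean discrepancy (MMD) between sample and target. This identifies its Stein test functions with a classical function space. One linear solve removes the unknown constants. The result is a formula, involving no integration under the target, whose ratio to the true MMD tends to $1$ along every sample sequence for which either tends to $0$. Samples can therefore be selected, thinned, and reweighted asymptotically as well as if the target's kernel mean were known.

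## 1 Introduction

A sample $Q=\sum_iq_i\delta_{x_i}$ is useful to the extent that its averages match the expectations of a target distribution $P$. The natural measure of its quality is the worst integration error over a class of test functions. That quantity involves the very integrals that the sample was drawn to approximate.

Stein discrepancies (Gorham & Mackey, 2015) avoid those integrals by using test functions with mean zero under $P$. The *kernel Stein discrepancy* (KSD) of Chwialkowski et al. (2016) and Liu et al. (2016), built on the kernels of Oates et al. (2017), has a closed form. Gorham & Mackey (2017) proved that the inverse multiquadric (IMQ) KSD detects non-convergence for distantly dissipative targets, and they used it to choose samplers, tune them, and reweight their output. Later work enlarged the class of targets and strengthened the mode of convergence (Barp et al., 2024; Kanagawa et al., 2022).

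These applications ask which of two samples is better, and by how much. The available theory on $\mathbb R^d$ does not say. It bounds classical metrics by logarithmic or fractional-power functions of the KSD, with constants, called *Stein factors*, that depend on $P$ and are rarely known.

We show that the worst-case error itself can be computed to vanishing relative error. Given a reference kernel $\kappa$ of Matérn type, we construct a Stein kernel $k_0$ that matches $\kappa$ up to a compact operator. Let $K$ and $K_0$ be their Gram matrices on the sample points. Our main result is that
$$
\operatorname{MMD}_\kappa(Q,P)^2=(1+o(1))\left[(q-\tilde q)^\top K(q-\tilde q)+\frac1{\mathbf 1^\top K_0^{-1}\mathbf 1}\right],\qquad \tilde q=\frac{K_0^{-1}\mathbf 1}{\mathbf 1^\top K_0^{-1}\mathbf 1},\tag{1}
$$
as either side tends to zero. No Stein factor appears in the leading term. The sample may be random, deterministic, or chosen by optimizing the right-hand side.

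Section 2 states our goals and shows that the IMQ KSD does not meet them. Section 3.1 constructs the new kernel, Section 3.2 bounds its KSD above and below by multiples of the MMD, and Section 3.3 establishes (1). Section 4 applies these results to sample selection and improvement, and Section 5 discusses related work and limitations. Proofs are in the appendices.

**Notation.** We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\mu h=\int h\,d\mu$. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants may depend on the target, the kernels, the dimension, and the order of a derivative, but never on the sample.

## 2 Quality measures for comparing samples

Let $P$ have a positive density $p$ on $\mathbb R^d$ and score $b=\nabla\log p$. A *sample* $Q$ consists of a finite set $X=\{x_1,\dots,x_n\}$ and real weights $q_i$ summing to one. Its error over a function class $\mathcal F$ is $d_{\mathcal F}(Q,P)=\sup_{h\in\mathcal F}|Qh-Ph|$. We seek a quality measure $D$ with three properties:

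1. It is *faithful*: $D(Q)\asymp d_{\mathcal F}(Q,P)$ over all samples.
2. It is *asymptotically exact*: $D(Q_n)/d_{\mathcal F}(Q_n,P)\to1$ whenever either term tends to $0$.
3. It is *computable* from derivatives of $\log p$ at the sample points.

The class $\mathcal F$ describes the integrands of interest and should not depend on $P$.

Recall the Langevin Stein operator $\mathcal Tg=b\cdot g+\nabla\cdot g$. A base kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal K_k$ defines the Stein kernel and KSD
$$
k_0(x,y)=\sum_{j=1}^d\big(b_j(x)+\partial_{x_j}\big)\big(b_j(y)+\partial_{y_j}\big)k(x,y),\qquad \mathcal S(\mu)^2=\iint k_0\,d\mu\,d\mu .
$$
If $k\in C^{(1,1)}$ and $\sqrt{k_0(x,x)}$ is $\mu$-integrable, then $\mathcal S(\mu)$ is the supremum of $|\mu\mathcal Tg|$ over the unit ball of $\mathcal K_k^d$ (Gorham & Mackey, 2017, Prop. 2). The RKHS of $k_0$ is $\mathcal T\mathcal K_k^d$ with the quotient norm (Oates et al., 2017; Barp et al., 2024).

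Our first result, proved in Appendix B, shows that a convergence-determining KSD can misjudge even the mean. Here $W_1$ is the Wasserstein distance.

**Theorem 1 (IMQ KSD misranks samples).** *Let $d=1$, $p(x)\propto e^{-(x-\Delta)^2/2}+e^{-(x+\Delta)^2/2}$, and $k(x,y)=(c^2+|x-y|^2)^\beta$ with $c>0$, $\beta\in(-1,0)$, and $c\Delta>\pi$. There are equally weighted samples $Q_N,Q_N'$ and numbers $\delta_N\to0$ such that*
$$
\mathcal S(Q_N)<\mathcal S(Q'_N),\qquad W_1(Q'_N,P)\le\delta_N,\qquad \Big|\int x\,d(Q_N-P)\Big|\gtrsim\delta_N^{\pi/(c\Delta)} .
$$

The target is fixed, so the loss is in the exponent and cannot be absorbed by a constant. It is caused by the complex zeros of $p$ at $\pm i\pi/(2\Delta)$.

Changing the kernel will not suffice unless we also choose the reference metric suitably. The following is proved in Appendix C.

**Proposition 2 (No KSD is faithful to a Lipschitz class).** *Let $P$ have a continuous positive density and finite mean. Let $k_0$ be a continuous kernel with $\int\sqrt{k_0(x,x)}\,dP<\infty$ and $\mathcal S(P)=0$. Then $\mathcal S$ is faithful to neither $W_1$ nor the bounded Lipschitz metric.*

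We therefore take $\mathcal F$ to be the unit ball of a classical RKHS.

**Definition 3 (Reference kernel).** Let $\lambda$ be a positive, even, smooth, integrable function on $\mathbb R^d$. Suppose that $|\partial^\alpha\lambda|\lesssim\lambda$ for all $\alpha$, and that $\lambda(\xi)\lesssim\langle\eta\rangle^{N_0}\lambda(\xi+\eta)$ for some $N_0$. For $m\ge0$, set
$$
\Phi(z)=(2\pi)^{-d}\!\int e^{i\xi\cdot z}\lambda(\xi)\,d\xi,\qquad w(x)=\langle x\rangle^m,\qquad \kappa(x,y)=w(x)\Phi(x-y)w(y).
$$
Let $\mathcal H$ be the RKHS of $\kappa$, and let $\operatorname{MMD}$ denote $d_{\mathcal F}$ for its unit ball.

The choice $\lambda=\langle\xi\rangle^{-2s}$ with $s>d/2$ gives the Matérn kernels and Sobolev spaces. The choice $\lambda=\prod_j\langle\xi_j\rangle^{-2s}$ with $s>1/2$ gives the mixed-smoothness spaces of quasi-Monte Carlo. Any bandwidth is allowed.

The weight $w$ admits unbounded integrands: $\mathcal H$ contains every smooth function whose derivatives of all orders are $O(\langle x\rangle^r)$ for some $r<m-d/2$. We assume $m>d/2$, so that $\mathcal H$ contains the constants, except in Proposition 10, which covers $0\le m\le d/2$.

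## 3 Stein's method with resolvent kernels

Near a point $x$ and at frequency $\xi$, the operator $\mathcal T$ acts like the vector $b(x)+i\xi$. Passing from $k$ to $k_0$ thus multiplies the spectral density by roughly $|b(x)|^2+|\xi|^2$. We divide by this factor in advance.

### 3.1 Selecting a target class and a base kernel

Write $B(x)=\langle b(x)\rangle$.

**Definition 4 (Regular target).** $P$ is *regular* if $p$ is smooth and, for some $\epsilon\in(0,1]$,
$$
B(x)\gtrsim\langle x\rangle^\epsilon\qquad\text{and}\qquad|\partial^\alpha b|\lesssim B^{1-\epsilon}\quad\text{for all }|\alpha|\ge1 .
$$

Every distantly dissipative target whose score has bounded derivatives of all positive orders is regular with $\epsilon=1$. This covers Gaussian mixtures with a common covariance, and linear and logistic regression posteriors with Gaussian priors. The class also contains targets outside the theory of Gorham & Mackey (2017), such as $p\propto e^{-\langle x\rangle^\gamma}$ for $\gamma>1$, $\gamma\neq2$, and lattice $\phi^4$ models. No condition is placed on the direction of the score.

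**Definition 5 (Scale function).** A *scale* is a smooth function $W\ge2$ with $W\asymp B^2$ and $|\partial^\alpha W|\lesssim B^{2-\epsilon}$ for all $|\alpha|\ge1$. It is *matched* if $\big|W-|b|^2\big|\lesssim B^{2-\epsilon}$.

Three choices are useful:

- $W=2+|x|^2$ is a scale for all the distantly dissipative targets just described.
- $W=2+|\Lambda x|^2$ is matched when $b(x)+\Lambda x$ and its derivatives are bounded for an invertible matrix $\Lambda$. This holds in the mixture and regression examples, with $\Lambda$ known from the model.
- $W=2+|b|^2$ is matched for every regular target.

With the first two, evaluating $k_0$ requires only scores. The third adds one Hessian–vector product per sample point.

We define the *resolvent kernel*
$$
k(x,y)=w(x)\,\Phi_{(W(x)+W(y))/2}(x-y)\,w(y),\qquad \Phi_\sigma(z)=(2\pi)^{-d}\!\int\frac{e^{i\xi\cdot z}\lambda(\xi)}{|\xi|^2+\sigma}\,d\xi .\tag{2}
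$$
From now on, $k_0$ and $\mathcal S$ refer to this kernel.

For the Matérn density with integer $s$, partial fractions give the closed form
$$
\Phi_\sigma=\sum_{j=1}^s\frac{(-1)^{s-j}}{(\sigma-1)^{s-j+1}}G_{j,1}+\frac{(-1)^s}{(\sigma-1)^s}G_{1,\sigma},\qquad 
G_{j,\sigma}(z)=\frac{2^{1-j}}{(2\pi)^{d/2}\Gamma(j)}\Big(\frac{|z|}{\sqrt\sigma}\Big)^{j-d/2}\mathsf K_{j-d/2}(\sqrt\sigma|z|).
$$
Here $\mathsf K$ is the modified Bessel function, and the sum is extended continuously to $z=0$. For general $\lambda$, $\Phi_\sigma$ is a one-dimensional integral of Gaussian smoothings of $\Phi$. Appendix D checks that (2) defines a valid KSD.

**Proposition 6 (Zero mean Stein kernel).** *Let $P$ be regular and $W$ a scale. Then $P$ has moments of all orders, $k$ is a positive semidefinite $C^2$ kernel, $|k_0(x,y)|\lesssim w(x)w(y)$, and $\int k_0(x,y)\,dP(x)=0$ for every $y$.*

### 3.2 Bounding the kernel Stein discrepancy from both sides

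Our next result, proved in Appendix E, determines what the resolvent KSD measures.

**Theorem 7 (Resolvent KSD is faithful).** *Let $P$ be regular and $W$ a scale. For all signed measures $\mu$ with total mass one and $\int w\,d|\mu|<\infty$,*
$$
\mathcal S(\mu)\asymp\operatorname{MMD}(\mu,P).\tag{3}
$$
*Moreover, $\mathcal T\mathcal K_k^d=\{h\in\mathcal H:Ph=0\}$, with equivalent norms.*

Thus for every $h\in\mathcal H$, the Stein equation $\mathcal Tg=h-Ph$ has a solution inside the base RKHS, and $|Qh-Ph|\lesssim\|h\|_{\mathcal H}\,\mathcal S(Q)$. Any convergence rate for this KSD passes without loss to smooth integrands, including means and second moments when $m>d/2+2$. With $W=2+|x|^2$, one base kernel achieves this for all the distantly dissipative targets of Section 3.1.

### 3.3 Removing the Stein factor

The constants in (3) depend on global features of $P$, such as the depth of the valleys between its modes. For a matched scale, those features affect only a compact part of the discrepancy, which reweighting can remove.

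Given a sample $Q$ on $X$, let $\tilde Q$ minimize $\mathcal S$ among all samples on $X$. Define the *corrected discrepancy*
$$
D(Q)^2=\operatorname{MMD}(Q,\tilde Q)^2+\mathcal S(\tilde Q)^2 .
$$
The matrix $K_0$ is invertible (Appendix F), so $\tilde Q$ has the weights $\tilde q$ of (1), and $D(Q)^2$ is the bracket in (1). Say that point sets $X_n$ *fill space* if $\operatorname{dist}(x,X_n)\to0$ for each $x\in\mathbb R^d$.

**Theorem 8 (Corrected discrepancy is asymptotically exact).** *Let $P$ be regular and $W$ a matched scale. Then $D$ is faithful to the MMD. For each finite set $X$ there is a number $\eta(X)$ such that every sample $Q$ on $X$ satisfies*
$$
\left|\frac{\operatorname{MMD}(Q,P)^2}{D(Q)^2}-1\right|\le\eta(X)\,\frac{\mathcal S(\tilde Q)}{D(Q)}\le\eta(X),\tag{4}
$$
*and $\eta(X_n)\to0$ whenever the sets $X_n$ fill space. In particular, $D$ is asymptotically exact.*

The proof is in Appendix F. The bound is uniform over the weights, so it survives any optimization of them. It also applies to biased samplers whose points fill space, and for these $D$ recovers the size of the bias.

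The ratio $\mathcal S(\tilde Q)/D(Q)$ in (4) is computable, and it is small unless the weights are already nearly optimal. Appendix G bounds the other factor.

**Proposition 9 (Rate of the relative error).** *In Theorem 8, suppose that $\epsilon=1$, $\lambda=\langle\xi\rangle^{-2s}$ for an integer $s>d/2$, and $m\ge d/2+1$. Then $\eta(X)\lesssim(\log(1/\mathcal S(\tilde Q)))^{-1/2}$ whenever $\mathcal S(\tilde Q)$ is sufficiently small.*

To treat $m\le d/2$, and in particular the unweighted Matérn MMD, we add one test function. Fix an integer $J>d/(2\epsilon)$ and set
$$
r_0=1,\qquad r_{l+1}=r_l-\mathcal T(r_lb/B^2),\qquad g_*=\sum_{l<J}r_lb/B^2 .
$$

**Proposition 10 (Unweighted kernels).** *Let $0\le m\le d/2$. Then (3) and Theorem 8 hold with $k_0(x,y)$ replaced by $k_0(x,y)+\mathcal Tg_*(x)\,\mathcal Tg_*(y)$.*

The added term uses derivatives of $b$ up to order $J$ at the sample points. The proof is in Appendix H.

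## 4 Applications

Throughout this section $P$ is regular and $W$ is matched. Both corollaries are proved in Appendix I.

### 4.1 Selecting samples

**Corollary 11 (Oracle selection).** *Let $\mathcal Q_n$ be arbitrary families of samples, and let $\hat Q_n$ minimize $D$ over $\mathcal Q_n$. Suppose that $\inf_{Q\in\mathcal Q_n}\operatorname{MMD}(Q,P)\to0$, or that the members of $\mathcal Q_n$ share a point set $X_n$ and these sets fill space. Then*
$$
\operatorname{MMD}(\hat Q_n,P)=(1+o(1))\inf_{Q\in\mathcal Q_n}\operatorname{MMD}(Q,P).
$$

The family may consist of the outputs of several samplers or hyperparameter settings. It may also consist of all nonnegative reweightings of a Markov chain, as in Liu & Lee (2017), or all thinnings to a given size, as in Riabiz et al. (2022), with discarded points given weight zero. In each case the selected sample attains the oracle's error, including its leading constant.

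### 4.2 Improving sample quality

**Corollary 12 (Oracle quadrature).** *Let the sets $X_n$ fill space, and let $M_n$ be the least MMD of any sample on $X_n$. Then:*

*(a) $\operatorname{MMD}(\tilde Q_n,P)/M_n\to1$ and $\mathcal S(\tilde Q_n)/M_n\to1$.*

*(b) $d_{\mathcal F}(\tilde Q_n,P)=o(M_n)$ for every precompact $\mathcal F\subset\mathcal H$.*

*(c) The kernel mean of $P$ satisfies*
$$
\Big\|\int\kappa(\cdot,y)\,dP(y)-\int(\kappa-k_0)(\cdot,y)\,d\tilde Q_n(y)\Big\|_{\mathcal H}=o(M_n).
$$

Optimal kernel quadrature ordinarily requires the kernel mean of $P$. By (a), its absence costs nothing asymptotically, and the reported error is the true worst-case error. By (c), the kernel mean can be recovered more accurately than by embedding any sample on the same points.

Part (b) covers the unit balls of the Gaussian and IMQ RKHSs. Their members have uniformly bounded derivatives of each order, so these balls are precompact in $\mathcal H$. For independent draws from $P$ we have $M_n=O_P(n^{-1/2})$. The computable quantity $d_{\mathcal F}(Q_n,\tilde Q_n)$ then equals the Gaussian or IMQ MMD between $Q_n$ and $P$ up to $o_P(n^{-1/2})$.

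## 5 Related and future work

The closest result is that of Barp et al. (2022). On a compact manifold, they identify the RKHS generated by a second-order Stein operator with a Sobolev space, up to target-dependent constants. Chizat et al. (2026) use a related comparison with negative Sobolev norms on the torus. The score is bounded in both settings, so a Sobolev base kernel suffices. On $\mathbb R^d$, Barp et al. (2024) construct KSDs that metrize weak convergence, and Kanagawa et al. (2022) do the same for Wasserstein convergence and give nonlinear bounds. Liu et al. (2026) survey the area. To our knowledge, no earlier work gives a two-sided linear comparison with a standard MMD for a general class of targets on $\mathbb R^d$, or a Stein quality measure that is asymptotically exact for all samples.

Several of our ingredients have precedents. The weights $\tilde q$ are those of control functionals (Oates et al., 2017). Chewi et al. (2020) choose a kernel that inverts the Langevin generator exactly, which requires its eigenfunctions. Kernel (2) is an explicit approximate inverse, or parametrix, and our estimates adapt the Calderón–Vaillancourt and Gårding arguments. That compact perturbations vanish in the limit is familiar from Galerkin methods (Schatz, 1974) and from kriging with a misspecified covariance (Stein, 1990; Kirchner & Bolin, 2022). Our contribution is a computable Stein kernel to which that principle applies.

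Wenliang & Kanagawa (2020) documented the insensitivity of score-based methods to well-separated modes. Theorem 1 shows a change of exponent at a finite separation. Proposition 2 is the classical obstruction to embedding $\ell^1$ in Hilbert space, and Vayer & Gribonval (2023) give related limits for MMDs.

Our results have limitations. They require smooth scores that grow at infinity, which excludes heavy tails and funnels. Direct evaluation of $D$ takes $O(n^3)$ operations, and we have not studied it numerically. We have not tracked the dependence of the constants on $d$. Their dependence on $P$ is unavoidable, since adding a mode away from the sample changes no score that we observe. Extending (1) to heavy-tailed targets and reducing its cost are natural next steps.

## A Additional appendix notation

Let $\hat u(\xi)=\int e^{-i\xi\cdot x}u(dx)$. The RKHS $H$ of $\Phi(x-y)$ and its dual $H'$ have norms
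$$
\|h\|_H^2=(2\pi)^{-d}\!\int|\hat h|^2/\lambda,\qquad\|u\|^2=(2\pi)^{-d}\!\int\lambda|\hat u|^2 .
$$
We write $(\cdot,\cdot)$ for the inner product of $H'$. Definition 3 implies $\langle\xi\rangle^{-N_0}\lesssim\lambda\lesssim1$. Hence $H\subset L^2$, and $H$ contains every smooth function with all derivatives in $L^2$. Finite measures belong to $H'$, and the finitely supported ones are dense. Also $\mathcal H=wH$ and $\operatorname{MMD}(\mu,P)=\|w(\mu-P)\|$.

Let $E\subset H'$ be the closed span of the differences $w(x)\delta_x-w(y)\delta_y$. A function $h\in H$ annihilates $E$ exactly when $wh$ is constant, and $1/w\in H$ exactly when $m>d/2$. Therefore
$$
E=\{u\in H':u(1/w)=0\}\ \text{ if }m>d/2,\qquad E=H'\ \text{ if }m\le d/2 .
$$
In both cases $w(\mu-P)\in E$ for every $\mu$ as in Theorem 7.

For a bounded function $f(x,y,\xi)$ and finite signed measures $u,v$, define
$$
[f](u,v)=(2\pi)^{-d}\iiint e^{i\xi\cdot(x-y)}\lambda(\xi)f(x,y,\xi)\,u(dx)\,v(dy)\,d\xi .
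$$
Thus $[1](u,v)=(u,v)$.

Finally, put $\rho_x=\rho_x(\xi)=(|\xi|^2+B(x)^2)^{1/2}\ge1$. For a regular target, $|\nabla_x\rho_x^\epsilon|\lesssim\rho_x^{\epsilon-1}B^{1-\epsilon}\le1$. Consequently
$$
\rho_y^{-\epsilon}\lesssim\langle x-y\rangle\rho_x^{-\epsilon}\qquad\text{and}\qquad B(x)\lesssim\langle x\rangle^{1/\epsilon}.\tag{5}
$$

## B Proof of Theorem 1: IMQ KSD misranks samples

We have $p\propto e^{-x^2/2}\cosh(\Delta x)$. For $N\ge0$ let $v_N(x)=e^{-x^2}\cos(Nx)$ and $u_N(x)=\int_0^xv_N/p$. The functions $u_N$ are odd and uniformly bounded. For a fixed small $t>0$, each $\mu_N=(1+tu_N)P$ is therefore a probability measure.

Integration by parts gives $\mu_N\mathcal Tg=-t\int v_Ng$. Hence $\mathcal S(\mu_N)^2$ is proportional to the integral of $|\hat v_N|^2$ against the IMQ spectral density. That density is a positive multiple of $|\xi|^{-\beta-1/2}\mathsf K_{\beta+1/2}(c|\xi|)$ (Wendland, 2004, Thm. 8.15). It is positive, integrable, and $O(e^{-c|\xi|})$ for $|\xi|\ge1$. Since $|\hat v_N|^2\lesssim e^{-(\xi-N)^2/2}+e^{-(\xi+N)^2/2}$,
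$$
0<\mathcal S(\mu_N)\lesssim e^{-cN/2}.
$$

Next let $F(x)=\int_x^\infty yp(y)\,dy$. This extends to an even entire function that is bounded on horizontal strips. A second integration by parts gives
$$
\int x\,d(\mu_N-P)=t\int\frac{F(x)e^{-x^2}}{p(x)}\,e^{iNx}\,dx .
$$
Put $y_0=\pi/(2\Delta)$. In the strip $0\le\operatorname{Im}z\le2y_0$, the only zero of $p$ is a simple zero at $iy_0$. The numerator does not vanish there, because $p(iy)\ge0$ on $[0,y_0]$ and so
$$
F(iy_0)=F(0)+\int_0^{y_0}y\,p(iy)\,dy>0 .
$$
Moving the contour to $\operatorname{Im}z=2y_0$ shows that the integral equals $C_1e^{-Ny_0}+O(e^{-2Ny_0})$ with $C_1\ne0$.

For large $N$, set $\mu'_N=P+C_2e^{-cN/2}(\mu_0-P)$, with $C_2$ large enough that $\mathcal S(\mu_N')>\mathcal S(\mu_N)$. Let $\delta_N=2W_1(\mu'_N,P)\asymp e^{-cN/2}$. Then $e^{-Ny_0}\asymp\delta_N^{\pi/(c\Delta)}$.

Finally, replace $\mu_N$ and $\mu_N'$ by empirical measures of sufficiently many independent draws. Their means, Wasserstein distances, and KSDs converge almost surely, the last by the law of large numbers in Hilbert space. ∎

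## C Proof of Proposition 2: No KSD is faithful to a Lipschitz class

By the same approximation, faithfulness would extend from samples to all probability measures $\mu\le2P$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$. Divide the unit cube into $N=L^d$ equal cubes with lower corners $z_j$, and let $\psi_j(x)=\psi(L(x-z_j))$.

For small $t>0$, both metrics are $O(tL^{-d-1})$ at $P+t\psi_j\,dx$. Faithfulness then gives $\mathcal S(P+t\psi_j\,dx)\lesssim tL^{-d-1}$.

Now let $\mu=P+t\sum_j\pm\psi_j\,dx$. Averaging $\mathcal S(\mu)^2$ over the signs shows that some choice has $\mathcal S(\mu)\lesssim t\sqrt NL^{-d-1}$. The function $L^{-1}\sum_j\pm\psi_j$ is bounded and Lipschitz uniformly in $L$. Testing against it shows that both metrics are at least of order $tNL^{-d-1}$ at $\mu$. This contradicts faithfulness as $L\to\infty$. ∎

## D Proof of Proposition 6: Zero mean Stein kernel

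This appendix applies to every $m\ge0$.

**Moments.** Let $U=|b|^2/2+\nabla\cdot b$, which tends to infinity with $|x|$. For compactly supported Lipschitz $\phi$, expand $\int\nabla\cdot(\phi^2bp)=0$ and use $2|\phi\nabla\phi\cdot b|\le\phi^2|b|^2/2+2|\nabla\phi|^2$. This gives
$$
P(\phi^2U)\le2P|\nabla\phi|^2 .
$$
By cutoffs and Fatou's lemma, the inequality holds for all bounded Lipschitz $\phi$. Taking $\phi=e^{\min(|x|,L)}$ gives $P(\phi^2(U-2))\le0$. Since $U-2\ge1$ outside a ball, $P\phi^2$ is bounded uniformly in $L$. Hence $Pe^{2|x|}<\infty$.

**Positive semidefiniteness.** Write
$$
r(x,y,\xi)=\Big(|\xi|^2+\tfrac{W(x)+W(y)}2\Big)^{-1}=\int_0^\infty e^{-t|\xi|^2}e^{-tW(x)/2}e^{-tW(y)/2}\,dt .\tag{6}
$$
This expresses $k$ as a mixture of rank-one positive semidefinite kernels. Since $\lambda$ is integrable, we may differentiate (2) twice under the integral. The next lemma describes the result.

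**Lemma 13 (Stein kernel amplitude).** *We have*
$$
k_0(x,y)=w(x)w(y)(2\pi)^{-d}\int e^{i\xi\cdot(x-y)}\lambda(\xi)\,a(x,y,\xi)\,d\xi ,
$$
*where $a$ is smooth and bounded, every derivative of $a$ of positive order is $O(\rho_x^{-\epsilon})$, and*
$$
a(x,x,\xi)=a_0(x,\xi)+O(\rho_x^{-\epsilon}),\qquad a_0(x,\xi)=\frac{|\xi|^2+B(x)^2}{|\xi|^2+W(x)} .
$$

*Proof.* Let $\tilde b=b+\nabla\log w$, and note that $\nabla\log w$ is bounded with all its derivatives. Differentiation gives
$$
a=(\tilde b(x)+i\xi)\cdot(\tilde b(y)-i\xi)\,r+(\tilde b(x)+i\xi)\cdot\nabla_yr+(\tilde b(y)-i\xi)\cdot\nabla_xr+\nabla_x\cdot\nabla_yr .
$$
Put $\rho=\rho_x+\rho_y$. Say that a function has *order* $t$ if it is $O(\rho^t)$ and all its derivatives of positive order are $O(\rho^{t-\epsilon})$. Orders add under products. By the chain rule, if $f$ has order $t$ and $f\gtrsim\rho^t$, then $f^\theta$ has order $\theta t$ for every real $\theta$.

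The components of $\xi$, $\tilde b(x)$, and $\tilde b(y)$ have order $1$. The function $1/r\asymp\rho^2$ has order $2$, so $r$ has order $-2$. The first term of $a$ therefore has order $0$. The other three terms are $O(\rho^{-1})$ with all their derivatives. On the diagonal, use $|\tilde b|^2=B^2+O(B)$. ∎

**Zero mean.** The lemma gives $|k_0(x,y)|\lesssim w(x)w(y)$. For fixed $y$, we have $k_0(\cdot,y)=\mathcal Tg$ for the $C^1$ field $g=(b(y)+\nabla_y)k(\cdot,y)$, and $g=O(w)$. Both $pg$ and $\nabla\cdot(pg)=p\,k_0(\cdot,y)$ are thus integrable, so the latter integrates to zero. ∎

## E Proof of Theorem 7: Resolvent KSD is faithful

Choose a nonnegative $\chi\in C_c^\infty$ whose translates $\chi_j=\chi(\cdot-j)$, $j\in\mathbb Z^d$, sum to one. For $\tau\in\{0,\epsilon\}$, define the seminorm
$$
\mathcal N_\tau(u)^2=\sum_{j\in\mathbb Z^d}\int\lambda(\xi)\,\rho_j(\xi)^{-2\tau}\,|\widehat{\chi_ju}(\xi)|^2\,d\xi .
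$$
We use the following lemma, proved in Appendix E.1.

**Lemma 14 (Bounded and compact forms).**

*(a) We have $\mathcal N_\epsilon(u)\le\mathcal N_0(u)\lesssim\|u\|$ on $H'$. If $u_n\to0$ weakly in $H'$, then $\mathcal N_\epsilon(u_n)\to0$.*

*(b) Let $f$ be smooth and bounded, with every derivative of positive order $O(\rho_x^{-\epsilon}+\rho_y^{-\epsilon})$. Then $|[f](u,v)|\lesssim\|u\|\,\|v\|$.*

*(c) If in addition $f(x,x,\xi)=O(\rho_x^{-\epsilon})$, then $|[f](u,v)|\lesssim\mathcal N_\epsilon(u)\,\|v\|$.*

**Step 1: Upper bound.** By Proposition 6 and Lemma 13, $\mathcal S(\mu)^2=[a](u,u)$ for $u=w(\mu-P)$. By Lemma 14(b), $[a]$ extends to a bounded, symmetric, positive semidefinite form on $H'$. This proves the upper bound in (3).

**Step 2: Lower bound up to a compact term.** Since $a_0\asymp1$, we may choose $c_0>0$ with $a_0\ge2c_0$. Put $\gamma=(a_0-c_0)^{1/2}$. By the product and chain rules as in Lemma 13, $\gamma$ is bounded and its derivatives of positive order are $O(\rho_x^{-\epsilon})$. Lemma 14(c) therefore applies to
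$$
f(x,y,\xi)=a(x,y,\xi)-c_0-\gamma(x,\xi)\gamma(y,\xi).
$$
The amplitude $\gamma(x,\xi)\gamma(y,\xi)$ has the nonnegative quadratic form
$$
(2\pi)^{-d}\int\lambda(\xi)\Big|\int e^{i\xi\cdot x}\gamma(x,\xi)\,u(dx)\Big|^2d\xi .
$$
Thus, for finite measures and then by density for all $u\in H'$,
$$
[a](u,u)\ge c_0\|u\|^2-C_0\,\mathcal N_\epsilon(u)\|u\| .\tag{7}
$$

**Step 3: Every null vector is a multiple of $wp$.** Let
$$
\phi_{j,t,\xi}(x)=(\tilde b_j(x)+\partial_{x_j})\,e^{-tW(x)/2+i\xi\cdot x}.
$$
For $t>0$ this is a Schwartz function, by (5) and the bound $W\gtrsim\langle x\rangle^{2\epsilon}$. For finitely supported $u$, (6) gives
$$
[a](u,u)=(2\pi)^{-d}\sum_{j=1}^d\int_0^\infty\!\!\int\lambda(\xi)e^{-t|\xi|^2}|u(\phi_{j,t,\xi})|^2\,d\xi\,dt .
$$

Suppose that $u\in H'$ and $[a](u,u)=0$. Approximate $u$ in $H'$ by finitely supported measures and apply Fatou's lemma. For some $t>0$, we obtain $u(\phi_{j,t,\xi})=0$ for all $j$ and almost all $\xi$.

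The function $\xi\mapsto u(\phi_{j,t,-\xi})$ is the Fourier transform of the tempered distribution $e^{-tW/2}(\tilde b_ju-\partial_ju)$. Hence $\nabla u=\tilde bu$. Since $\tilde b=\nabla\log(wp)$, the distribution $u/(wp)$ has zero gradient and is constant.

**Step 4: Lower bound.** If the lower bound in (3) fails, there are $u_n\in E$ with $\|u_n\|=1$ and $[a](u_n,u_n)\to0$. Pass to a subsequence with weak limit $u\in E$. Weak lower semicontinuity gives $[a](u,u)=0$, so $u$ is a multiple of $wp$. Since $u(1/w)=0$ and $(wp)(1/w)=1$, we have $u=0$. Lemma 14(a) now gives $\mathcal N_\epsilon(u_n)\to0$, which contradicts (7). We conclude that
$$
[a](u,u)\asymp\|u\|^2\qquad\text{on }E.\tag{8}
$$

**Step 5: The Stein RKHS.** A function $h$ has norm at most $M$ in the RKHS of a kernel $k'$ if and only if $|\nu h|^2\le M^2\iint k'\,d\nu\,d\nu$ for all finitely supported signed measures $\nu$. By (8) and Proposition 6,
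$$
\iint k_0\,d\nu\,d\nu\asymp\|w(\nu-\nu(\mathbb R^d)P)\|^2 .
$$
So every $h\in\mathcal H$ with $Ph=0$ lies in the Stein RKHS, with norm $\lesssim\|h\|_{\mathcal H}$.

Conversely, $\iint k_0\,d\nu\,d\nu\lesssim\|w\nu\|^2$ by Step 1, so the Stein RKHS embeds continuously in $\mathcal H$. Its members have mean zero by Proposition 6. ∎

### E.1 Proof of Lemma 14: Bounded and compact forms

**(a)** We have
$$
\widehat{\chi_ju}(\xi)=(2\pi)^{-d}\int\hat u(\xi-\eta)\hat\chi(\eta)e^{-ij\cdot\eta}\,d\eta .
$$
As $j$ varies, these are the Fourier coefficients of the $2\pi\mathbb Z^d$-periodization of $\eta\mapsto\hat u(\xi-\eta)\hat\chi(\eta)$. The periodization of $|\hat\chi|$ is bounded, so Parseval's identity and Cauchy–Schwarz give
$$
\sum_j|\widehat{\chi_ju}(\xi)|^2\lesssim\int|\hat u(\xi-\eta)|^2|\hat\chi(\eta)|\,d\eta .
$$
Multiplying by $\lambda(\xi)\lesssim\langle\eta\rangle^{N_0}\lambda(\xi-\eta)$ and integrating yields $\mathcal N_0(u)\lesssim\|u\|$.

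If $|j|>R$ or $|\xi|>R$, with $R\ge1$, then $\rho_j(\xi)\gtrsim R^\epsilon$. Hence
$$
\mathcal N_\epsilon(u)^2\lesssim R^{-2\epsilon^2}\|u\|^2+\sum_{|j|\le R}\int_{|\xi|\le R}|\widehat{\chi_ju}(\xi)|^2\,d\xi .\tag{9}
$$
Along a weakly null sequence, the last term tends to zero by bounded convergence. Letting $R\to\infty$ proves (a).

**(b) and (c).** Take $\tau=0$ in case (b) and $\tau=\epsilon$ in case (c). We claim that
$$
|\partial^\alpha f|\lesssim\langle x-y\rangle^2\rho_x^{-\tau}\qquad\text{for all }|\alpha|\ge0 .
$$
This is immediate in case (b). In case (c) it follows from (5) when $|\alpha|\ge1$. When $\alpha=0$, integrate $\nabla_yf$ along the segment from $x$ to $y$ and use the bound on the diagonal.

Fix an integer $L$ with $2L-2\ge d+1$. Integration by parts in $\xi$ shows that $[f]=[\tilde f]$, where
$$
\tilde f=\lambda^{-1}\langle x-y\rangle^{-2L}(1-\nabla_\xi\cdot\nabla_\xi)^L(\lambda f).
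$$
Since $|\partial^\alpha\lambda|\lesssim\lambda$, the function $\tilde f$ and all its derivatives in $(x,y)$ are $O(\langle x-y\rangle^{-d-1}\rho_x^{-\tau})$.

Choose $\chi'\in C_c^\infty$ equal to one on the support of $\chi$. Fourier inversion in $(x,y)$ gives
$$
\chi'_j(x)\chi'_l(y)\tilde f(x,y,\xi)=\iint c_{jl}(\eta,\zeta,\xi)\,e^{i\eta\cdot x+i\zeta\cdot y}\,d\eta\,d\zeta .
$$
By the derivative bounds and (5), for every $L'$,
$$
|c_{jl}|\lesssim\langle j-l\rangle^{-d-1}\rho_j(\xi)^{-\tau}\langle\eta\rangle^{-L'}\langle\zeta\rangle^{-L'} .
$$
Splitting $u=\sum_j\chi_ju$ and $v=\sum_l\chi_lv$, we obtain
$$
|[f](u,v)|\lesssim\sum_{j,l}\iiint|c_{jl}|\,\lambda(\xi)\,|\widehat{\chi_ju}(-\xi-\eta)|\,|\widehat{\chi_lv}(\xi-\zeta)|\,d\xi\,d\eta\,d\zeta .
$$

Apply Cauchy–Schwarz in $\xi$. The functions $\lambda$ and $\rho_j$ are even, and shifting their arguments by $\eta$ or $\zeta$ costs only fixed powers of $\langle\eta\rangle$ or $\langle\zeta\rangle$. For large $L'$, the integrals in $\eta$ and $\zeta$ therefore converge. Since $\sum_j\langle j\rangle^{-d-1}<\infty$, Young's inequality on $\mathbb Z^d$ gives
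$$
|[f](u,v)|\lesssim\mathcal N_\tau(u)\,\mathcal N_0(v).
$$
Part (a) completes the proof. ∎

## F Proof of Theorem 8: Corrected discrepancy is asymptotically exact

No nonzero finitely supported measure is a multiple of $wp$. Step 3 of Appendix E therefore shows that $K_0$ is positive definite.

Write $[a](u,v)=(Au,v)$ on $E$. By (8), $A$ is self-adjoint, bounded, and invertible. Since $W$ is matched, $a_0=1+O(\rho_x^{-\epsilon})$, and Lemma 14(c) applies to $a-1$. Hence $C=A-I$ satisfies
$$
\|Cu\|\lesssim\mathcal N_\epsilon(u)\qquad(u\in E).\tag{10}
$$

**Step 1: Faithfulness.** Let $V_X\subset E$ consist of the measures $w\nu$, where $\nu$ is supported on $X$ and has total mass zero. Put
$$
e=w(\tilde Q-P)\ne0,\qquad v=w(Q-\tilde Q)\in V_X .
$$
Optimality of $\tilde Q$ means that $Ae\perp V_X$. Therefore
$$
\mathcal S(Q)^2=(Av,v)+(Ae,e)\asymp\|v\|^2+(Ae,e)=D(Q)^2 .
$$
Faithfulness follows from (3).

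**Step 2: An identity for the error.** Using $(Ae,v)=0$ again,
$$
\operatorname{MMD}(Q,P)^2=\|v\|^2+(e,2v+e)=D(Q)^2-(Ce,2v+e).
$$
We have $\|e\|\asymp\mathcal S(\tilde Q)\le D(Q)$ and $\|v\|\le D(Q)$. So (4) holds with $\eta(X)$ equal to a fixed constant times $\|Ce\|/\|e\|$. This number does not depend on the weights of $Q$.

**Step 3: The normalized residual is weakly null.** Let the sets $X_n$ fill space. The map $x\mapsto w(x)\delta_x$ is norm continuous, so the definition of $E$ gives $\operatorname{dist}(u,V_{X_n})\to0$ for every $u\in E$. Since $Ae_n\perp V_{X_n}$, every $u\in E$ satisfies
$$
|(e_n,u)|=|(Ae_n,A^{-1}u)|\le\|A\|\,\|e_n\|\operatorname{dist}(A^{-1}u,V_{X_n}).
$$
Thus
$$
e_n/\|e_n\|\to0\quad\text{weakly}.\tag{11}
$$
By (10) and Lemma 14(a), $\eta(X_n)\to0$.

**Step 4: Convergent samples fill space.** If $D(Q_n)$ or $\operatorname{MMD}(Q_n,P)$ tends to zero, then both do. Every nonzero, nonnegative $\psi\in C_c^\infty$ lies in $\mathcal H$, so $Q_n\psi\to P\psi>0$. Each ball therefore meets $X_n$ for all large $n$, and Step 3 applies. ∎

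## G Proof of Proposition 9: Rate of the relative error

Let $\sigma=\|e\|\asymp\mathcal S(\tilde Q)$ be small. For a small constant $\theta>0$, set $R=\theta\sqrt{\log(1/\sigma)}$ and $\ell=\sigma^\theta$.

We first show that every point $x$ with $|x|\le2R$ lies within distance $\ell$ of $X$. Since $b$ is Lipschitz, $p\ge e^{-C_3R^2}$ on the ball of radius $3R$. Suppose that the ball of radius $\ell$ about $x$ misses $X$. A bump of height one on that ball has $\mathcal H$-norm $O(\ell^{d/2-s})$, integral zero under $\tilde Q$, and integral $\gtrsim\ell^de^{-C_3R^2}$ under $P$. Hence
$$
\sigma\gtrsim\sigma^{\theta(s+d/2)+C_3\theta^2},
$$
which is false for small $\theta$ and $\sigma$.

Let $z=Ae$, and let $h\in H$ be its Riesz representer. Then $z=\mathcal Lh$ for the differential operator $\mathcal L=(1-\nabla\cdot\nabla)^s$. Since $z\perp V_X$, the function $wh$ equals a constant $t$ on $X$. As $X$ meets the unit ball, $|t|\lesssim\|z\|$.

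The function $h'=h-t/w$ vanishes on $X$ and has $\|h'\|_H\lesssim\|z\|$. By Sobolev embedding, $|h'|\lesssim\ell^\alpha\|z\|$ on the ball of radius $2R$, for some $\alpha>0$. Put $z'=\mathcal Lh'$. Suppose that $\phi$ is supported in this ball and that its derivatives up to order $2s$ are bounded by a fixed power of $R$. Then
$$
|z'(\phi)|=\Big|\int h'\mathcal L\phi\Big|\lesssim R^{-L}\|z\|\qquad\text{for every }L,\tag{12}
$$
because $\ell^\alpha$ decays faster than any power of $R$. Applying (12) to $\phi=\chi_je^{-i\xi\cdot x}$ in (9) gives $\mathcal N_1(z')\lesssim\|z\|/R$.

Since $z\in E$, we have $t\|1/w\|_H^2=-z'(1/w)$. Split $1/w$ with a smooth cutoff between radii $R$ and $2R$. The inner part is covered by (12). The outer part has $H$-norm $O(R^{d/2-m})=O(1/R)$. Thus $|t|\lesssim\|z\|/R$, and so $\mathcal N_1(z)\lesssim\|z\|/R$.

Finally, $A$ commutes with $C$, so (10) gives $\|Ce\|=\|A^{-1}Cz\|\lesssim\|e\|/R$. ∎

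## H Proof of Proposition 10: Unweighted kernels

The recursion can be written as $r_{l+1}=r_l/B^2-\nabla\cdot(r_lb/B^2)$. The functions $B^{-2}$ and $b/B^2$ are $O(B^{-1})$ with all their derivatives. By induction, $r_l$ is $O(B^{-l})$ with all its derivatives. Since $J\epsilon>d/2$, it follows that $r_J/w\in H$.

Telescoping gives $\mathcal Tg_*=1-r_J$. Both $g_*$ and $\mathcal Tg_*$ are bounded, so $P\mathcal Tg_*=0$ and $Pr_J=1$. For $u=w(\mu-P)\in E=H'$, the modified squared KSD is therefore
$$
[a](u,u)+u(r_J/w)^2 .
$$

Steps 1–3 of Appendix E hold for every $m\ge0$. A null vector of the modified form is a multiple $t\,wp$ with $0=u(r_J/w)=t\,Pr_J=t$. Step 4 then proves (8) for this form, and hence (3).

In Appendix F, the operator $C$ changes by a bounded rank-one term, so it still maps weakly null sequences to norm null sequences. The rest of that proof is unchanged. ∎

## I Proofs of Corollaries 11 and 12: Oracle selection and quadrature

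**Corollary 11.** The infimum is positive, by faithfulness and $D(\hat Q_n)>0$. Choose $Q_n^*\in\mathcal Q_n$ with MMD within a factor $1+1/n$ of it. Under either hypothesis, Theorem 8 applies to both $Q_n^*$ and $\hat Q_n$. The inequality $D(\hat Q_n)\le D(Q_n^*)$ gives the result. ∎

**Corollary 12.** Among samples on $X_n$, the sample $\tilde Q_n$ minimizes $D$, with value $\mathcal S(\tilde Q_n)$. Part (a) follows from Corollary 11 and (4).

A bounded, weakly null sequence of functionals converges to zero uniformly on precompact sets. Part (b) therefore follows from (11) and (a).

For (c), Proposition 6 shows that the function inside the norm is $\int(k_0-\kappa)(\cdot,y)\,d(\tilde Q_n-P)(y)$. Its integral against a finitely supported signed measure $\nu$ equals $[a-1](e_n,w\nu)$. By Lemma 14(c), its $\mathcal H$-norm is $O(\mathcal N_\epsilon(e_n))$. This is $o(M_n)$ by (11), Lemma 14(a), and part (a). ∎
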